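# Pricing Strategies for Many Buyers Whose Unknown Valuations Change by a Known Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller with unlimited supply posts one price in each of $T$ periods to $n$ non-strategic buyers, and sees exactly how many of them buy. The initial valuations are unknown. They all change by a common order-preserving law, which the seller knows and which does not depend on the sales. Belegradek, Kalpakis, and Yesha studied such laws for one buyer and left the market with many buyers to future work. How much must the seller lose in that market, compared with posting the best price in every period?

For valuations in $[0,1]$ and the worst law, we determine the minimax expected loss per buyer to within a factor $O(\log T)$. It is $\min\{n,T^{1/3}\}$ in general, and $\min\{\sqrt n,T^{1/4}\}$ if valuations never rise. The upper bounds are attained by randomized polynomial-time strategies, and the lower bounds hold for all randomized strategies. We also show that the loss under the worst law is $\Theta(\log\log T)$ for one buyer, but $\Theta(\log T)$ for two.

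**Keywords:** *Pricing strategies, time-varying valuations, maximum loss, regret, on-line learning, potential functions.*

## 1 Introduction

We study a seller who can predict how tastes will move, but does not know where they started. A product may lose its novelty at a known pace, or follow a known seasonal pattern, and the effect may differ greatly between enthusiastic and reluctant customers.

Belegradek, Kalpakis, and Yesha [3] model this by *valuation change functions*, which are known non-decreasing maps from one period's valuation to the next. Their general market has many buyers and reports only the quantity sold. Their algorithms are dynamic programs for a single buyer. They close with two tasks: treating many buyers with changing valuations, and minimizing the maximum loss. We bound the maximum loss in the many-buyer market, under the following assumptions.

- The same $n$ buyers are present in each of $T$ periods. Each buys one unit whenever the posted price is at most her current valuation. Supply is unlimited.
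- The initial valuations are arbitrary and unknown.
- All valuations change by the same sequence of non-decreasing maps, called the *law*. The seller knows it in advance. The maps need not be smooth or belong to a parametric family. Unlike those of [3], they may not depend on the inventory.
- The seller observes the exact number of units sold, and nothing else.

Our question is how much profit the best strategy loses by not knowing the initial valuations.

For one buyer with a constant valuation, Kleinberg and Leighton [10] showed that the answer is $\Theta(\log\log T)$; see also Karp et al. [9]. Liu, Paes Leme, and Schneider [12] obtain $O(d\log\log T+d\log d)$ when the valuation is linear in $d$ known features. Paes Leme et al. [15] and Feng and Rezaeimoghadam [7] let one valuation move in an unknown way. The latter obtain $O(\sqrt T\log T)$ when its total variation is bounded. Romano et al. [16] assume a known discount function, and sell a single item.

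Work on heterogeneous buyers usually samples one buyer per period [5, 13], and the resulting noise forces a worst-case loss of order at least $\sqrt T$. Malladi [14] studies a seller who observes quantities on a fixed demand curve. To our knowledge, no earlier result gives the order of the loss in the market above.

The table shows our bounds on the expected loss per buyer, for valuations in $[0,1]$, the best strategy, and the worst law in each class. A law is *depreciating* if no valuation ever rises. We write $\mu=\min\{n,T^{1/3}\}$ and $\nu=\min\{\sqrt n,T^{1/4}\}$.

| Market | Lower bound | Upper bound |
|---|---|---|
| $n\ge2$, all laws | $\Omega(\mu\log(2T/\mu^3))$ | $O(\mu\log T)$ |
| any $n$, depreciating laws | $\Omega(\nu)$ | $O(\nu\log T)$ |
| $n=1$, all laws | $\Omega(\log\log T)$, from [10] | $O(\log\log T)$ |

In particular, the loss in the first row is $\Theta(n\log T)$ for $2\le n\le T^\alpha$, for each fixed $\alpha<1/3$.

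The exponents arise as follows. Learning the demand to accuracy $\Delta$ costs $O(\Delta^{-1}\log T)$, and relying on that estimate costs $O(\Delta T)$. This natural approach gives $O(\sqrt{T\log T})$. Our main step reduces the second cost to $O(\sqrt{\Delta T}\log T)$, by weighing each experiment according to what it would settle in all the other periods. Under depreciation we also reduce the first cost, to $O(\Delta^{-1/2}\log T)$, by waiting until each experiment is cheap.

Section 2 contains definitions and basic lemmas. Sections 3 and 4 give the strategies for general and for depreciating laws. Section 5 treats a single buyer, Section 6 proves the lower bounds, and Section 7 lists what remains open.

## 2 Preliminaries

We rescale the valuations $0,\dots,N$ of [3] to $V=\{0,1/N,\dots,1\}$. A *law* is a sequence $g_1,\dots,g_{T-1}$ of non-decreasing maps from $V$ to $V$. It is *depreciating* if $g_t(x)\le x$ for all $t$ and $x$. Put $f_1(x)=x$ and $f_{t+1}=g_t\circ f_t$. Buyer $i$ has an unknown initial valuation $X_i\in V$, and has valuation $f_t(X_i)$ in period $t$.

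Let $D_t(p)$ be the fraction of buyers with $f_t(X_i)\ge p$. The seller knows $n$, $N$, $T$, and the law. In period $t$ he posts a price $P_t\ge0$, observes $D_t(P_t)$, and earns $P_tD_t(P_t)$ per buyer. Define

$$opt_t=\max_p\,pD_t(p),\qquad loss=\sum_{t=1}^T\bigl(opt_t-P_tD_t(P_t)\bigr).$$

Each term lies in $[0,1]$. For one buyer with a constant valuation, these terms are the losses of [3].

The *maximum loss* of a strategy is the largest value, over $X_1,\dots,X_n$, of its expected loss. Let $ml(n,T)$ be the supremum, over all $N$ and all laws, of the least possible maximum loss. Define $ml^{\downarrow}(n,T)$ likewise for depreciating laws.

Throughout, $T$ exceeds a suitable absolute constant, and hidden constants are absolute. In running times, an arithmetic operation, an exponential, a random draw, or an evaluation of some $g_t$ counts as one step.

First, we describe what a price reveals. Let $S(x)$ be the fraction of buyers with $X_i\ge x$. Call $x\in V$ *live* in period $t$ if $f_t(y)<f_t(x)$ for all $y<x$.

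**Lemma 2.1** *If $x$ is live in period $t$, then it is live in every earlier period, and $D_t(f_t(x))=S(x)$.*

**Proof:** Two valuations that are equal in one period remain equal afterwards. For live $x$, the conditions $f_t(X_i)\ge f_t(x)$ and $X_i\ge x$ are equivalent. ■

To *ask* a live point $x$ is to post $f_t(x)$. The answers received so far give the bounds

$$S^-(x)=\max\{S(y):y\ge x\text{ was asked}\},\qquad S^+(x)=\min\{S(y):y\le x\text{ was asked}\},$$

with default values $0$ and $1$. The *width* of $x$ is $S^+(x)-S^-(x)$.

Second, we discretize profits and quantities. Fix a positive integer $K\le T$. A *target* is a pair $s=(t,j)$ with $1\le t\le T$ and $1\le j\le K$. It stands for earning $j/K$ in period $t$. For each $k\in\{1,\dots,K\}$ with $j/k\le f_t(1)$, the target has an *offer* $(s,k)$, whose *threshold* is

$$x(s,k)=\min\{x\in V:f_t(x)\ge j/k\}.$$

This threshold is live in period $t$. Every offer has $j\le k$, and there are at most $T^3$ thresholds.

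An offer $(s,k)$ with threshold $x$ is *good* if $S(x)\ge k/K$. In that case, asking $x$ in period $t$ earns at least $j/K$. The offer is *confirmed* if $S^-(x)\ge k/K$, *refuted* if $S^+(x)<k/K$, and *open* otherwise.

Let $c_t$ be the largest $j$ for which $(t,j)$ has a confirmed offer, or $0$ if there is none. Period $t$ is *$\Delta$-safe* if, for every $j>c_t$, the thresholds of all open offers of $(t,j)$ have width at most $\Delta$. These notions refer to a given set of answers, normally the current one.

**Lemma 2.2**

*(i) Let $0\le j\le K$, and let $a$ be the number of good offers of $(t,j+1)$, with $a=0$ if $j=K$. Then $opt_t\le(j+a+2)/K$.*

*(ii) If period $t$ is $\Delta$-safe, then $opt_t\le c_t/K+\Delta+4/K$. Moreover, asking the threshold of an open offer of $(t,j)$, where $j>c_t$, loses at most $2\Delta+3/K$.*

*(iii) If period $t$ is $\Delta$-safe and $\Delta<1/n$, then the seller knows a price that loses at most $2/K$.*

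**Proof:** (i) We may assume $K\,opt_t>j+1$. Let $p\in(0,1]$ be an optimal price. Every integer $k$ with $(j+1)/p\le k\le KD_t(p)$ gives a good offer of $(t,j+1)$. Hence

$$a\ge\frac{K\,opt_t-j-1}{p}-1\ge K\,opt_t-j-2.$$

(ii) Let $j$ be largest such that $(t,j)$ has a good offer, or $0$ if there is none. By (i), $opt_t\le(j+2)/K$. Suppose $j>c_t$. A good offer $((t,j),k)$ is then open, so its threshold $x$ satisfies $k/K-\Delta\le S^-(x)<k/K$. Put $k'=\lfloor KS^-(x)\rfloor$ and $j'=\lfloor jk'/k\rfloor$. Since $j\le k$,

$$j'\ge j-(k-k')-1\ge j-K\Delta-2.$$

If $j'\ge1$, then $j'/k'\le j/k$. So the offer $((t,j'),k')$ exists, has threshold at most $x$, and is confirmed. Thus $c_t\ge j'$, which proves the first claim.

For the second claim, the threshold $x$ of an open offer $((t,j),k)$ with $j>c_t$ has $S(x)\ge k/K-\Delta$. Asking it earns at least $j/K-\Delta\ge(c_t+1)/K-\Delta$.

(iii) An open offer has positive width, and widths are multiples of $1/n$. So no target $(t,j)$ with $j>c_t$ has a good offer. Use a confirmed offer of $(t,c_t)$, or price $0$ if $c_t=0$, and apply (i). ■

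Third, we bound the cost of binary search. The asked points divide the real line into open intervals, called *cells*. The *height* of a cell is the difference of $S$ at its ends, where $S(-\infty)=1$ and $S(\infty)=0$. The heights sum to $1$, and the width of a point in a cell equals the height of that cell. To *bisect* a cell is to ask the (lower) median of the live thresholds in it. Put $\beta(a)=\lceil\log_2(a+1)\rceil$ and $b=\beta(T^3)$.

**Lemma 2.3** *Whatever else is asked, at most $b/\Delta$ bisections are applied to cells of height greater than $\Delta$.*

**Proof:** Sum, over all cells, the height times $\beta(\text{number of live thresholds in the cell})$. The sum starts at no more than $b$, and by Lemma 2.1 it never increases. Since $\beta(\lfloor a/2\rfloor)=\beta(a)-1$ for $a\ge1$, a bisection lowers it by at least the height of the cell. ■

The procedure *Survey*$(\Delta)$ bisects cells of height greater than $\Delta$ until none of them contains a live threshold. It loses at most $b/\Delta$. Its answers alone make every later period $\Delta$-safe.

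## 3 Pricing under an Arbitrary Law

We show that all the $\Delta$-safe periods together need cost only $O(\sqrt{\Delta T}\log T)$. The difficulty is that a period may have many open offers, of which only a few are good, and the seller can try just one.

First, we assign weights to the quantities $k$. A target is *pending* if it has no confirmed offer. This includes targets of past and future periods. Let $U(s)$ be the set of $k$ for which $(s,k)$ is open. Call $k$ *active* if $k\in U(s)$ for some pending $s$. Given positive weights $M_1,\dots,M_K$, define

$$M(s)=\sum_{k\in U(s)}M_k,\qquad A=1+\sum_s e^{M(s)},\qquad W(s)=\frac{e^{M(s)}}A,\qquad W_k=\sum_{s:\,k\in U(s)}W(s),$$

where $s$ ranges over the pending targets. Our potential is

$$\Psi=\sum_{k=1}^K\ln M_k-K\ln A. \tag{1}$$

Its logarithmic part is in the spirit of Eisenberg and Gale [6], and its exponential part in that of on-line set cover [2]. Agarwal et al. [1] also choose an exploration distribution by coordinate updates of a potential.

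Put $\rho_k=KM_kW_k$. Differentiation gives

$$\frac{\partial\Psi}{\partial\ln M_k}=1-\rho_k,\qquad \frac{\partial\ln\rho_k}{\partial\ln M_k}=1+M_k(1-W_k) \tag{2}$$

for active $k$. The weights are *balanced* if $1/2\le\rho_k\le2$ for every active $k$. Let $L=2+\ln(T^2+1)$. The weights start at $M_k=1/K$ and are changed only by the procedure *Balance* in Figure 1.

**Lemma 3.1** *Let questions and calls of Balance be interleaved arbitrarily.*

*(i) If the weights are balanced, then $M(s)\le L$ for every pending $s$.*

*(ii) $\Psi$ never decreases, and its total increase is at most $3KL$.*

*(iii) All calls of Balance together make $O(KL^2)$ updates.*

**Proof:** The numbers $W(s)$ and $1/A$ form a probability distribution on at most $T^2+1$ points. Its entropy is $\ln A-\sum_sW(s)M(s)$. For balanced weights,

$$\sum_sW(s)M(s)=\sum_kM_kW_k\le2.$$

Hence $M(s)\le\ln A\le L$, which is (i).

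Initially $\Psi\ge-K\ln K-K\ln(e(T^2+1))\ge-2KL$. An answer can only remove pending targets and shrink the sets $U(s)$. It therefore cannot decrease $\Psi$.

An active $k$ has $M_k\le\ln A$. An inactive $k$ stays inactive. It keeps either its initial weight or a weight that it had while active in a balanced state, so $M_k\le L$. Consequently, at all times,

$$\Psi\le K\ln\max\{L,\ln A\}-K\ln A\le KL. \tag{3}$$

Consider an update of $M_k$, and assume inductively that $\Psi$ has not decreased before it. Then $\Psi\ge-2KL$. Since $\ln z\le z/2$, inequality (3) forces $\ln A\le4L$. Thus $M_k\le5L$ along the whole update, and by (2) the value of $\rho_k$ changes by a factor of at most $e^{6L/(20L)}<1.4$.

So $\rho_k$ stays below $0.7$ during an increase, and above $1.4$ during a decrease. In both cases (2) shows that $\Psi$ grows by at least $0.3/(20L)$. Parts (ii) and (iii) follow. ■

Second, we show that every open offer of a pending target has an outcome that raises $\Psi$. Call such an offer $(s,k)$ *low* if

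$$\sum\bigl\{W(s'):s'\text{ pending},\ k\in U(s'),\ x(s',k)\ge x(s,k)\bigr\}\ge W_k/2, \tag{4}$$

and *high* otherwise.

**Lemma 3.2** *Let the weights be balanced, and let the seller ask $x(s,k)$.*

*(i) If $(s,k)$ is low and not good, then $\Psi$ grows by at least $1/(6L)$.*

*(ii) If $(s,k)$ is high and good, then $\Psi$ grows by at least $1/(4M_k)$.*

**Proof:** If $A$ falls by a fraction $w$, then $\Psi$ grows by $-K\ln(1-w)\ge Kw$.

In case (i), the offer $(s',k)$ becomes refuted for every $s'$ counted in (4). Using $1-e^{-z}\ge z/(1+z)$ and $M_k\le L$, the gain is at least

$$\frac{KW_k}{2}\bigl(1-e^{-M_k}\bigr)\ge\frac{\rho_k}{2(1+L)}\ge\frac1{6L}.$$

In case (ii), every offer $(s',k)$ with $x(s',k)\le x(s,k)$ becomes confirmed. Targets of total weight at least $W_k/2$ cease to be pending. The gain is at least $KW_k/2\ge1/(4M_k)$. ■

Third, we give the pricing rule. By part (i), low offers fail only a few times in total, so the seller can treat them as if they were confirmed. By part (ii), sampling high offers in proportion to $M_k$ extracts the same guaranteed progress from each good one.

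```
Balance
  while some active k has ρ_k < 1/2 or ρ_k > 2 do
     if ρ_k < 1/2 then M_k ← M_k · exp( 1/(20L))
                  else M_k ← M_k · exp(−1/(20L))

Trade(t)
  Balance
  j ← largest index such that (t,j) has a confirmed or a low offer
      (0 if there is none)
  s ← (t, j+1)
  if j < K, U(s) ≠ ∅, and a coin of bias ε shows heads then   // explore
     draw k from U(s) with probability M_k / M(s)
     ask x(s,k)
  else if j > 0 then
     ask the threshold of a confirmed or low offer of (t,j)
  else post the price 0
```

*Figure 1: Maintaining the weights and pricing in a safe period.*

**Theorem 3.3** *Let $T^{-1/2}\le\Delta\le1$, and put*

$$\varepsilon=\frac{L}{\sqrt{\Delta T}},\qquad K=\left\lceil\frac{\sqrt{T/\Delta}}{L}\right\rceil.$$

*Suppose a strategy calls Trade in some periods, chosen on the basis of the past, and each of them is $\Delta$-safe. Then its expected total loss in those periods is $O(\sqrt{\Delta T}\log T)$, whatever it asks in the other periods.*

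**Proof:** Since $T$ is large, $\varepsilon\le1$ and $K\le2\sqrt{T/\Delta}/L\le T$.

Consider a call *Trade*$(t)$. Let $a_t$ be the number of good offers of $s=(t,j+1)$, with $a_t=0$ if $j=K$. By the choice of $j$, all these offers are open and high. By Lemmas 3.1(i) and 3.2(ii), the expected increase of $\Psi$, given the past, is at least

$$\varepsilon\sum_{k:\,(s,k)\text{ good}}\frac{M_k}{M(s)}\cdot\frac1{4M_k}\ \ge\ \frac{\varepsilon a_t}{4L}.$$

Summing over the calls and using Lemma 3.1(ii), we get

$$\mathbb E\sum_ta_t\le12KL^2/\varepsilon. \tag{5}$$

Call the period *exceptional* if the seller explores, or uses a low offer that is not good. The first happens at most $\varepsilon T$ times in expectation. By Lemmas 3.1(ii) and 3.2(i), the second happens at most $18KL^2$ times.

In an exceptional period the seller uses an open offer of a target above $c_t$. By Lemma 2.2(ii), he loses at most $2\Delta+3/K$. In any other period he earns at least $j/K$, and by Lemma 2.2(i) he loses at most $(a_t+2)/K$. Together with (5), this bounds the expected loss by

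$$\frac{3T}K+\frac{12L^2}{\varepsilon}+2\Delta\varepsilon T+36\Delta KL^2\le89L\sqrt{\Delta T}.\qquad■$$

**Theorem 3.4** *For every law, there is a strategy with maximum loss $O(\min\{n,T^{1/3}\}\log T)$ that runs in time polynomial in $T$ and $\log N$.*

**Proof:** If $n\le T^{1/3}$, take $K=T$, run *Survey*$(1/(2n))$, and then use Lemma 2.2(iii). The loss is at most $2nb+2$.

Otherwise take $\Delta=T^{-1/3}$ and the parameters of Theorem 3.3. Run *Survey*$(\Delta)$, and call *Trade* in every remaining period. The expected loss is at most

$$b/\Delta+O(\sqrt{\Delta T}\log T)=O(T^{1/3}\log T).$$

Each threshold is computed by binary search in $V$. Liveness of $x>0$ is tested by comparing $f_t(x)$ with $f_t(x-1/N)$. Lemma 3.1(iii) bounds the work done by *Balance*. ■

## 4 Pricing under a Depreciating Law

Each question of *Survey* may waste a whole period's profit. Under depreciation, a point that will be profitable later is at least as profitable now. We use this to make the periods safe at a lower cost.

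**Lemma 4.1** *Let the law be depreciating and let $0<\Delta\le1$. There is a deterministic rule that chooses the question in some periods and leaves the others free, with the following properties. Every free period is $\Delta$-safe. Whatever is asked in the free periods, the total loss in the other periods is at most $21b/\sqrt\Delta+4T/K$.*

**Proof:** Put $\eta=\sqrt\Delta$ and run *Survey*$(\eta)$, which loses at most $b/\eta$. From then on, every live threshold has width at most $\eta$.

For each remaining period $t$, let $c_t^0$ be the value of $c_t$ given by the answers of the survey alone. Let $\lambda_t$ be $c_t^0/K$ rounded down to a multiple of $\eta$. By Lemma 2.2(ii),

$$opt_t\le\lambda_t+2\eta+4/K. \tag{6}$$

Since $f_{t+1}\le f_t$, if $((t+1,j),k)$ is confirmed, then so is $((t,j),k)$. Hence $\lambda_t$ is non-increasing. An *epoch* is a maximal run of periods with the same $\lambda_t$. There are at most $2/\eta$ epochs.

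In period $t$, call a live threshold $x$ *needed* if $f_t(x)S^+(x)\ge\lambda_t$, and *cheap* if $f_t(x)S^+(x)\ge\lambda_t-\eta$. Call a cell *tall* if its height exceeds $\Delta$. The rule follows the first case that applies.

*Case 1: The median live threshold of some tall cell is cheap.* Ask it.

*Case 2: Some tall cell contains a needed threshold.* Ask the median of the needed thresholds in that cell.

*Case 3: Otherwise.* Leave the period free.

An open offer of $(t,j)$ with $j>c_t\ge c_t^0$ has a needed threshold $x$, because $f_t(x)S^+(x)\ge j/K\ge\lambda_t$. So in Case 3 the period is $\Delta$-safe.

In Cases 1 and 2 the asked point is cheap and has width at most $\eta$, so it earns at least $\lambda_t-2\eta$. By (6), the loss is at most $4\eta+4/K$. Case 1 occurs at most $b/\Delta$ times, by Lemma 2.3. It remains to count Case 2. Define

$$\Phi=\sum_{\text{tall cells}}\beta(\text{number of needed thresholds in the cell}).$$

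Suppose Case 2 applies, and a tall cell contains a needed threshold $x$. Its median live threshold $y$ is not cheap. Since $S^+(x)=S^+(y)\le1$, we have $f_t(x)-f_t(y)>\eta$. The cells are disjoint intervals, and $f_t$ is non-decreasing with values in $[0,1]$. So there are at most $1/\eta$ such cells, and

$$\Phi\le b/\eta\quad\text{whenever Case 2 applies.} \tag{7}$$

Call a question a *fork* if it splits a cell into two tall cells. The tall cells that ever appear form a forest under inclusion. Its leaves are disjoint and have heights greater than $\Delta$. Hence there are at most $1/\Delta$ forks in the whole run.

Within an epoch, $\lambda_t$ is fixed, while $f_t$, $S^+$, and the set of live points can only decrease. So no threshold becomes newly needed. Within an epoch, therefore, only a fork can increase $\Phi$, and it does so by at most $b$. A Case 2 question that is not a fork lowers $\Phi$ by at least $1$.

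Apply (7) to the first Case 2 period of each epoch. The total number of Case 2 periods is at most

$$\frac2\eta\cdot\frac b\eta+\frac{b+1}{\Delta}\le\frac{4b}\Delta.$$

The total loss is thus at most $b/\eta+4\eta\cdot5b/\Delta+4T/K$. ■

**Theorem 4.2** *For every depreciating law, there is a strategy with maximum loss $O(\min\{\sqrt n,T^{1/4}\}\log T)$ that runs in time polynomial in $T$ and $\log N$.*

**Proof:** If $n\le\sqrt T$, apply Lemma 4.1 with $\Delta=1/(2n)$ and $K=T$, and use Lemma 2.2(iii) in the free periods. The loss is $O(\sqrt n\log T)$.

Otherwise take $\Delta=T^{-1/2}$ and the parameters of Theorem 3.3, and call *Trade* in the free periods. Since $T/K\le L\sqrt{\Delta T}$, the expected loss is

$$O\bigl((\Delta^{-1/2}+\sqrt{\Delta T})\log T\bigr)=O(T^{1/4}\log T).$$

The running time is bounded as in Theorem 3.4. ■

## 5 Pricing for a Single Buyer

With one buyer, a question that results in a sale can be almost free. We adapt the ascending search of [9, 10], using each phase to prepare for the next.

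**Theorem 5.1** *For one buyer and every law, there is a deterministic strategy with maximum loss $O(\log\log T)$. Moreover, $ml^{\downarrow}(n,T)=\Omega(\log\log T)$ for every $n$.*

**Proof:** Divide time into phases of lengths $\ell_1=16$ and $\ell_{i+1}=\ell_i^2/8$, truncating the last. Since $\ell_i=8\cdot2^{2^{i-1}}$, there are $O(\log\log T)$ phases.

Let $F_i(x)$ be the sum of $f_t(x)$ over phase $i$. The level sets of $\lfloor F_i\rfloor$ partition $V$ into at most $\ell_i+1$ intervals, the *$i$-classes*. If $x>0$ is the least point of an $i$-class, then $F_i(x-1/N)<F_i(x)$. So $x$ is live at some time in phase $i$, and hence throughout all earlier phases.

At the start of phase $i\ge2$, the seller will know the $i$-class $I$ that contains $X_1$. For $i=1$ put $I=V$. Let $x_1<\dots<x_r$ be the least points of $(i+1)$-classes that lie in $I\setminus\{\min I\}$, with $r=0$ in the last phase. Then $r\le\sigma^2$, where $\sigma=\ell_i/2$.

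The seller asks $x_\sigma,x_{2\sigma},\dots$ until a refusal or the end of the list. He then asks the fewer than $\sigma$ undecided points in increasing order, again stopping at a refusal. This takes at most $\ell_i$ periods and identifies the $(i+1)$-class of $X_1$. For the rest of the phase he posts $f_t(\min I)$.

A phase has at most two refusals. For $i\ge2$, its periods with a sale lose at most $F_i(\max I)-F_i(\min I)<1$ in total. So the first phase loses at most $16$, and each later phase at most $3$.

For the lower bound we use the theorem of Kleinberg and Leighton [10]: every randomized strategy has expected loss $\Omega(\log\log T)$ against a constant valuation drawn uniformly from $[0,1]$. Take $N=T$, the identity law, and $n$ identical buyers. Rounding prices up to multiples of $1/N$ turns a strategy for this market into one for a real valuation, and adds at most $1$ to its maximum loss. ■

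## 6 Bounding the Maximum Loss from Below

Both constructions hide the moment at which a risky price becomes better than a safe one. This device is familiar from apple tasting [8] and from pricing with a change point [4]. Here Lemma 2.1 lets the seller ask about that moment in advance, so the law must also make such questions expensive.

First, we pass to a simpler game. A *type game* has a finite ordered set $\Theta$ of types, $n_0$ buyers with hidden types, and known non-decreasing functions $\varphi_1,\dots,\varphi_{T_0}:\Theta\to[0,1]$. Let $Q(\theta)$ be the number of buyers of type at least $\theta$. In period $t$ the seller chooses $\theta$, learns $Q(\theta)$, and earns $\varphi_t(\theta)Q(\theta)/n_0$. Loss is measured against the best choice in each period.

**Lemma 6.1** *Suppose that, for some distribution of the buyers' types, every deterministic strategy in a type game has expected loss at least $R$. Then $ml(n,T)\ge R/2-4/T$ for all $n\ge n_0$ and $T\ge T_0$. If $\varphi_{t+1}\le\varphi_t$ for all $t$, the same holds for $ml^{\downarrow}$.*

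**Proof:** Write $\Theta=\{1,\dots,H\}$, and put $\varphi_t=\varphi_{T_0}$ for $t>T_0$. Set

$$N=(T^2+1)H,\qquad v_t(\theta)=\frac{H\lfloor T^2\varphi_t(\theta)\rfloor+\theta}{N}.$$

Then $v_t$ is positive, strictly increasing, and within $2/T^2$ of $\varphi_t$. Let $g_t(x)=v_{t+1}(\theta)$ for the largest $\theta$ with $v_t(\theta)\le x$, and let $g_t(x)=0$ if there is none. This is a law, and it is depreciating if $\varphi_{t+1}\le\varphi_t$ for all $t$.

Replace each buyer of type $\theta$ by $\lfloor n/n_0\rfloor$ buyers of initial valuation $v_1(\theta)$. These are at least half of the $n$ buyers. Give the others valuation $0$.

A price $p\le v_t(H)$ gives the same information as $v_t(\theta)$, and no more profit, where $\theta$ is least with $v_t(\theta)\ge p$. A higher price gives neither information nor profit. So a market strategy yields a game strategy, and in each period the market loss is at least half the game loss minus $4/T^2$. Averaging over the seller's coins completes the proof. ■

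Second, we match Theorem 3.4.

**Theorem 6.2** *Let $n\ge2$ and $\mu=\min\{n,T^{1/3}\}$. Then $ml(n,T)=\Omega(\mu\log(2T/\mu^3))$.*

**Proof:** Let $n_0=2h$ be the largest even integer not exceeding $\min\{n,T^{1/3}/2\}$. Put

$$d=\lfloor\log_8(T/n_0^3)\rfloor\ge1,\qquad \ell=2\cdot8^dn_0^2.$$

Then $h\ell\le T$ and $n_0d=\Omega(\mu\log(2T/\mu^3))$. We construct a type game with loss at least $n_0d/128$.

The types are the pairs $(k,i)$ with $1\le k\le h$ and $1\le i\le\ell$, together with a lowest type $\bot$. Lexicographically smaller pairs are higher types. There are $h$ buyers of type $\bot$. For each $k$ there is one buyer of type $(k,\tau_k)$, where the $\tau_k$ are independent and uniform in $\{1,\dots,\ell\}$. Thus $Q(k,i)$ equals $k$ if $\tau_k\le i$, and $k-1$ otherwise.

There is a phase of $\ell$ periods for each $k=\lfloor h/2\rfloor+1,\dots,h$, in this order. In period $i$ of phase $k$, the value of $\varphi$ is $1$ on types at least $(k,i)$. On all lower types it is

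$$\alpha_k=(k-\tfrac12)/n_0\ge\tfrac14.$$

The seller has the following choices.

- The type $\bot$ earns $\alpha_k$.
- A type strictly between $\bot$ and $(k,i)$ earns at most $\alpha_k/2$. We call this choice a *preview*.
- A type $(k,i')$ with $i'\le i$ is a *test*. If $\tau_k\le i'$, it *succeeds* and earns $k/n_0$. Otherwise it earns $(k-1)/n_0$.
- Every remaining type earns at most $(k-1)/n_0$.

So a preview loses at least $1/8$, and every non-optimal choice loses at least $1/(4n_0)$. Let $p_k$ count the previews of types $(k,\cdot)$, and let $e_k$ count the non-optimal choices in phase $k$. Summing over the phases,

$$loss\ge\frac1{16}\sum_k\Bigl(p_k+\frac{e_k}{n_0}\Bigr). \tag{8}$$

Fix a deterministic strategy, a phase $k$, and all $\tau_{k'}$ with $k'\ne k$. Until the end of phase $k$, only the previews of types $(k,\cdot)$ and the tests of this phase have answers that depend on $\tau_k$. Each such answer is one bit.

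Let $i^*$ be the period of the first successful test in phase $k$, or $\ell+1$ if there is none. Let $r$ be the number of earlier tests in that phase. These $r$ tests are non-optimal, and so are the choices in periods $\tau_k,\dots,i^*-1$. Hence $r\le e_k$ and $0\le i^*-\tau_k\le e_k$.

By simulating the strategy, we can recover $i^*$ from $r$ and the preview bits. Therefore the number of values of $\tau_k$ with $p_k\le d$ and $e_k<n_0d$ is at most

$$2^d(n_0d)^2\le8^dn_0^2=\ell/2.$$

It follows that $\mathbb E(p_k+e_k/n_0)\ge d/2$. There are at least $n_0/4$ phases, so (8) gives expected loss at least $n_0d/128$. Now apply Lemma 6.1. ■

**Corollary 6.3** *For each fixed $\alpha<1/3$ and all $2\le n\le T^\alpha$, we have $ml(n,T)=\Theta(n\log T)$, with constants depending on $\alpha$. In particular $ml(2,T)=\Theta(\log T)$, whereas $ml(1,T)=\Theta(\log\log T)$.*

**Proof:** Combine Theorems 3.4, 5.1, and 6.2. ■

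Third, we match Theorem 4.2. Under depreciation, a price can become competitive only because the other prices fall. The construction must therefore ration the total decrease.

**Theorem 6.4** *For every $n$, $ml^{\downarrow}(n,T)=\Omega(\min\{\sqrt n,T^{1/4}\})$.*

**Proof:** For $n<64$, use Theorem 5.1. Otherwise let $m\ge4$ be the largest integer with $4m^2\le n$ and $m^4\le T$. We construct a type game with $n_0=4m^2$, $T_0=m^4$, non-increasing valuations, and loss $\Omega(m)$.

*Types and buyers.* The highest type is $\top$ and the lowest is $\bot$. Between them lie blocks $i=1,\dots,m$, from high to low. From high to low, block $i$ consists of the triples $(i,r,c)$ with $1\le r\le m$ and $1\le c\le m+1$, in lexicographic order, followed by one type $z_i$.

There are $m^2$ buyers of type $\top$, another $m^2$ of type $\bot$, and $m$ of each type $z_i$. There is also one buyer for each pair $(i,r)$. For each $r$, draw an independent uniform *secret* $(i_r,\tau_r)\in\{1,\dots,m\}^2$. Buyer $(i_r,r)$ has type $(i_r,r,\tau_r)$. Every other buyer $(i,r)$ has type $(i,r,m+1)$.

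Put $u(i,r)=m^2+2m(i-1)+r$. Then $Q(i,r,c)$ equals $u(i,r)$ if buyer $(i,r)$ has type at least $(i,r,c)$, and $u(i,r)-1$ otherwise. Also $Q(\top)=u(1,1)-1$ and $Q(z_i)=u(i+1,1)-1$.

*Valuations.* There are $m$ phases. Each has $m$ steps, and each step lasts $m^2$ periods. In step $c$ of phase $r$, put $y_i=u(i,r)-\frac12$ for $1\le i\le m+1$, and define

$$w(\theta)=\begin{cases}
y_1,&\theta=\top,\\
y_i,&\theta=(i,r',c')\text{ with }r'<r,\\
y_i+\max\{c'-c,0\},&\theta=(i,r,c'),\\
y_{i+1},&\theta=(i,r',c')\text{ with }r'>r,\text{ or }\theta=z_i,\\
4m^2,&\theta=\bot.
\end{cases}$$

The valuations in this step are

$$\varphi(\theta)=\lambda/w(\theta),\qquad\text{where }\lambda=m^2(1-m^{-2})^{3m(r-1)+c}.$$

The function $w$ lies in $[m^2,4m^2]$ and is non-increasing in the type. So $\varphi$ is non-decreasing, with values in $[0,1]$.

From one step to the next, $w(\theta)$ changes by an integer. It falls by at most $1$ within a phase, and by at most $2m$ between phases. Each unit fall multiplies it by at least $1-m^{-2}$. The exponent in $\lambda$ grows by $1$ and by $2m+1$, respectively. Hence no valuation ever rises.

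*Profits.* Call $w(\theta)-Q(\theta)$ the *deficit* of $\theta$. Choosing $\theta$ earns

$$\frac\lambda{n_0}-\frac{\lambda}{n_0w(\theta)}\bigl(w(\theta)-Q(\theta)\bigr).$$

Since $\lambda\ge m^2(1-m^{-2})^{3m^2}\ge m^2/64$, the coefficient $\lambda/(n_0w(\theta))$ is at least $\kappa=1/(1024m^2)$. The type $\bot$ has deficit $0$. So a choice with deficit $\delta>0$ loses at least $\kappa\delta$.

In step $c$ of phase $r$, the only types with negative deficit are $(i_r,r,c')$ with $\tau_r\le c'\le c$. Their deficit is $-\frac12$. A type $(i,r',c')$ with $r'>r$ has deficit at least $m$.

*The cost of one secret.* Fix a deterministic strategy, an index $r$, and all the other secrets. An *$r$-question* is a choice $(i,r,c')$ with $c'\le m$, made no later than phase $r$. It *hits* if $i=i_r$ and $\tau_r\le c'$. Until the end of phase $r$, no other answer depends on the $r$-th secret.

Let $R_r$ be the loss in phase $r$ plus the loss of the earlier $r$-questions. A period contributes to at most two of the numbers $R_1,\dots,R_m$.

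An $r$-question $(i,r,c')$ made before phase $r$ *covers* the pairs $(i,\tau)$ with $\tau\le c'$. One made in step $c$ of phase $r$ covers those with $c\le\tau\le c'$. Thus a question covers the secret exactly when it hits no later than step $\tau_r$ of phase $r$.

A question that covers $a$ pairs and does not hit has deficit at least $a/2$. Indeed, before phase $r$ its deficit is at least $m\ge a$, and in step $c$ of phase $r$ its deficit is $\max\{c'-c,0\}+\frac12$.

Consider the run in which no $r$-question hits. List the $m^2$ pairs in the order in which that run first covers them, with the uncovered pairs last. Suppose the secret is the $q$-th pair on the list. The actual run agrees with this run until the first hit.

*Case 1: The secret is covered.* The first question that covers it is the first hit. That question covers at most $m$ pairs, so the earlier ones cover at least $q-m$. Hence $R_r\ge\kappa(q-m)/2$.

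*Case 2: The secret is not covered.* Then there is no hit up to the end of step $\tau_r$. Throughout that step the seller's choices have non-negative deficit, while deficit $-\frac12$ is available. Hence $R_r\ge\kappa m^2/2\ge\kappa(q-m)/2$.

The position $q$ is uniform in $\{1,\dots,m^2\}$. Since $m\ge4$,

$$\mathbb E R_r\ge\frac\kappa2\Bigl(\frac{m^2}2-m\Bigr)\ge\frac{\kappa m^2}8=2^{-13}.$$

The expected total loss is therefore at least $2^{-14}m$, and Lemma 6.1 applies. ■

**Remark:** Both type games have $O(T)$ types, so the lower bounds already hold with $N=O(T^3)$. They also show that the difficulty lies in paying for experiments. Merely predicting the noise-free values of a monotone function at $T$ known points has squared loss $O(\log T)$ [11].

## 7 Conclusions

For unlimited supply and a known order-preserving law that does not depend on sales, we have determined the worst-case cost of unknown initial valuations to within a factor $O(\log T)$, for every number of buyers. In a large market, the expected loss per buyer has exponent $1/3$, and depreciation lowers it to $1/4$. For one buyer, the worst law costs no more, up to a constant factor, than a constant valuation.

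Several questions remain. We have not closed the logarithmic gap for large markets or for depreciating laws. Our strategies for large markets are randomized, and we do not know whether deterministic ones attain the same exponents. The upper bounds rely on exact knowledge of the law and on exact sales counts. Finally, it would be interesting to combine many buyers with the limited supply and inventory-dependent laws of [3].
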